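# Logarithmic Regret for Bandit Convex Optimization against Trailing Averages

Claude

*Autonomous unpublished manuscript*

## Abstract

Mohri and Yang [2016] observed that a trailing average of $k+1$ losses is largely known one round in advance. We ask how easy such averages really are for a learner who sees only one loss value per round. We show that for every $k\ge 6$ and every dimension $d$, the minimax regret of bandit convex optimization against trailing averages is $\Theta(\log T)$. The upper bound is polynomial in $d$ and uniform in $k$. The averaged functions are arbitrary bounded convex functions chosen by an oblivious adversary, with no curvature, smoothness or stochastic assumption. Obliviousness is necessary: an adaptive adversary can force regret $\Omega(T^{1/4})$ with affine losses in one dimension.

## 1 Introduction

In bandit convex optimization (BCO), a learner repeatedly picks a point of a convex set and learns only the value there of an adversarial convex loss. For arbitrary loss sequences the regret is at least of order $\sqrt T$, and $\widetilde{\mathcal O}(d^{3/2}\sqrt T)$ is achievable [Bakhtiari et al., 2026].

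Dekel et al. [2015] and Mohri and Yang [2016] approached BCO through *trailing averages*
$$\bar f_t=\frac1{k+1}\sum_{i=0}^k f_{t-i}.$$
The idea of the latter work is that $\bar f_{t+1}$ shares all but one of its terms with $\bar f_t$, so an optimistic algorithm can anticipate it. Their Lemma 7 turns this into a bound on the averaged losses that is at best of order $\sqrt T/(k+1)$.

In those works $\bar f_t$ is only a surrogate, but it is also a natural loss. It describes a system in which each customer stays for $k+1$ rounds, the current decision applies to everyone present, and only the aggregate cost is recorded. This raises a question that seems not to have been asked: *what is the minimax regret of BCO when the losses are trailing averages?*

One would expect the rate $\sqrt T$ with a better constant. The learner never observes any $f_s$ separately, and one-point feedback forces regret $\Omega(\sqrt T)$ even when gradients can be predicted accurately [Wang et al., 2026]. We prove instead that the regret is logarithmic as soon as the window has length seven. We give an explicit algorithm with regret $d^{\mathcal O(1)}\log T$, a lower bound of order $\log T$, and a polynomial lower bound for adaptive adversaries. To our knowledge, no $o(\sqrt T)$ bound was known for general convex losses under bandit feedback, for any fixed $k$.

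Our results determine the dependence on $T$ only. The power of $d$ is very large, we make no claim about running time, and the windows $1\le k\le5$ remain open.

Section 2 sets up the problem and Section 3 reviews related results. Section 4 describes the algorithm and Section 5 analyzes it. The remaining proofs are in the appendix.

## 2 Preliminaries

### 2.1 BCO against trailing averages

Let $\mathcal K\subset\mathbb R^d$ be compact and convex with nonempty interior, and let $m=k+1$ be known to the learner. Before the game, the adversary fixes convex functions $f_s\colon\mathcal K\to[0,1]$ for $1-k\le s\le T$. In round $t$ the learner plays $y_t\in\mathcal K$, then incurs and observes the single number $\bar f_t(y_t)$. The regret of an algorithm $\mathcal A$ is
$$\mathrm{Reg}_T(\mathcal A)=\mathbb E\Big[\sum_{t=1}^T\bar f_t(y_t)-\inf_{x\in\mathcal K}\sum_{t=1}^T\bar f_t(x)\Big].$$
Only in Theorem 3 is the adversary *adaptive*, meaning that $f_t$ may depend on $y_1,\dots,y_{t-1}$.

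Norms are Euclidean, $x_+=\max(x,0)$, and $\mathrm{clip}_I$ is the projection onto an interval $I$. The notation $\mathcal O(\cdot)$ hides universal constants in all proofs.

### 2.2 One-point estimates

Let $u$ be uniform on the unit sphere and $v$ uniform on the unit ball. For Lipschitz $\phi$, the divergence theorem gives [Flaxman et al., 2005]
$$\nabla_y\,\mathbb E\,\phi(y+\rho v)=\mathbb E\,\nabla\phi(y+\rho v)=\frac d\rho\,\mathbb E[\phi(y+\rho u)u].\tag{1}$$
We also use the standard estimate, valid for all unit vectors $e$ and all $x>0$,
$$\mathbb P(|\langle e,u\rangle|\le x)\le\sqrt d\,x.\tag{2}$$

### 2.3 Log-concave densities

Our algorithm explores within the covariance ellipsoid of a log-concave density. The following facts are proved in Appendix 7.1.

**Lemma 1.** *There is a universal $c_1>0$ with the following property. Let $X$ have density $p\propto\exp(-V)$ on $\mathcal K$, where $V$ is continuous and convex with minimum $0$. Let $\mu,\Sigma$ be its mean and covariance, and let $Z=\Sigma^{-1/2}(X-\mu)$.*

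*(a) For unit $e$, we have $\mathbb E\exp(c_1|\langle e,Z\rangle|)\le2$ and $\mathbb E\langle e,Z\rangle_+\ge c_1$. Moreover, $\mu+\Sigma^{1/2}z\in\mathcal K$ whenever $\|z\|\le c_1$.*

*(b) For $\gamma\in[0,1)$, we have $\mathbb E\exp(\gamma V(X))\le(1-\gamma)^{-d}$.*

*(c) For $x\in\mathcal K$, we have $V(x)\ge\frac{c_1}2\|\Sigma^{-1/2}(x-\mu)\|-(d+1)\log2$.*

## 3 Previous work

**Averaging and optimism.** Mohri and Yang [2016] combined the averaging of Dekel et al. [2015] with the predictable sequences of Rakhlin and Sridharan [2013]. Both averaging papers also claim improved bounds for the unaveraged losses, and we do not rely on those claims. Hu et al. [2016] showed that the analysis of Dekel et al. conflicts with an oracle lower bound. In the proof of Lemma 6 of Mohri and Yang, $\widehat g_{t-i}$ is replaced by its mean inside an inner product with $x_{t-i}-x_t$, although $x_t$ depends on $\widehat g_{t-i}$.

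**Alternating regret.** The closest results assume full information and $k=1$. In that case our regret is, up to scaling and boundary terms, the *alternating regret* of Wibisono et al. [2022]. Cevher et al. [2023] proved an $\mathcal O(\log T)$ bound for linear losses on a ball, and Hait et al. [2025] proved $\widetilde{\mathcal O}(d^{2/3}T^{1/3})$ for convex losses. Tao and Zheng [2026] and Zhang [2026] then obtained the optimal rate for convex losses, which is logarithmic in $T$ even against an adaptive adversary. These algorithms see each $f_t$ in full.

Our model also differs from composite anonymous feedback [Cesa-Bianchi et al., 2018]. There the old terms are evaluated at old actions, which makes learning harder.

**Borrowed ideas.** We compare nearby points as in multi-point BCO [Agarwal et al., 2010], and take finite differences at a random center as in Lee et al. [2018]. We compensate for estimation errors by spreading out the learner's distribution, in the spirit of Bubeck et al. [2017] and Fokkema et al. [2024]. Identity (3) below has relatives in the analysis of alternating gradient descent [Bailey et al., 2020] and in the zig-zag potentials of Foster et al. [2017].

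## 4 Algorithm

### 4.1 Seven copies of one game

Assume $m\ge7$. Put $q=\lfloor m/7\rfloor$ and $\omega=m/q\in[7,14)$. A round $t$ belongs to *lane* $i\in\{0,\dots,6\}$ if $t\bmod m$ is less than $7q$ and congruent to $i$ modulo $7$. Any other round is *idle*. Each $f_s$ is charged in exactly $q$ rounds of each lane, so the lanes accumulate nearly the same loss function.

**Lemma 2.** *For every interval $I$ of rounds, every lane $\mathcal L$ and every $x\in\mathcal K$,*
$$\Big|\sum_{t\in I\cap\mathcal L}\bar f_t(x)-\frac1\omega\sum_{t\in I}\bar f_t(x)\Big|\le8 .$$

This has two consequences. First, by holding different points in different lanes, the learner can compare their cumulative losses with an error that does not grow with time. It can therefore wait until two nearby points differ by a large constant $B$. We call this waiting period an *epoch*.

Second, the learner can profit from any such difference. If two sequences $P,P'$ start at zero and never move in the same round, then
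$$\sum_{t\le\tau}\big[P_{t-1}(P'_t-P'_{t-1})+P'_{t-1}(P_t-P_{t-1})\big]=P_\tau P'_\tau .\tag{3}$$
Let $P$ and $P'$ be the cumulative loss difference between two points, measured in two lanes. The left side is then the gain from letting each lane lean toward the point that leads in the other lane. By Lemma 2, the right side is nearly a square. With one hidden random sign, this strategy can be run in expectation under bandit feedback.

An epoch therefore either earns a profit of order $B$ or reveals that the losses are curved. The profit pays for exploration and estimation errors. Curvature lets the learner concentrate its distribution.

### 4.2 Description and pseudocode

Let $c_0$ be a sufficiently small universal constant and $\kappa=c_0/d$. The parameters are
$$\rho=\kappa^2,\quad \xi=\kappa^3,\quad\delta=\kappa^4,\quad r=\kappa^{10},\quad\alpha=\kappa^{11},\quad h=\kappa^{30},\quad\beta=\kappa^{39},\quad\eta=\kappa^{57},$$
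together with $n=\lceil\kappa^{-60}\rceil$ and $B=16/\beta$. None depends on $T$. Constants hidden by $\mathcal O(\cdot)$ do not depend on $c_0$.

The algorithm, LaneBCO, maintains a log-concave density $p$. It updates $p$ once per *phase* of $n$ epochs, as shown in Figure 1.

```
LaneBCO(K, k)
1  p ← uniform density on K
2  while rounds remain do
3      (μ, Σ) ← mean and covariance of p;   A ← δ Σ^(1/2)
4      θ ← uniform point of the unit sphere
5      for l ← 1 to n, while rounds remain, do
6          (ĝ_l, â_l) ← Epoch(μ, A, θ)
7      ĝ ← (sum of the ĝ_l)/n;   â ← (sum of the â_l)/n
8      H(x) ← ω(⟨ĝ, z⟩ + ξ⟨â, z⟩₊),  where z = A⁻¹(x − μ)
9      p ← p^(1−κη) exp(−ηH), normalized on K
```
*Figure 1: Pseudocode of LaneBCO.*

An epoch begins by drawing independent *clock variables*: $w$ uniform on the ball of radius $r$, and $u_1,u_2$ uniform on the unit sphere. Within the epoch, to *play* $z$ means to choose the point $\mu+A(w+z)$. A lane *holds* $z$ if it plays $z$ in each of its rounds.

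Lane 0 and the idle rounds hold $0$. The *reading* $Y^i_t$ of lane $i$ is its total observed loss in the epoch up to round $t$, minus that of lane 0, divided by $B$.

Lanes 1 to 4 form the *clock* and hold $u_1,-u_1,u_2,-u_2$. The clock *rings*, ending the epoch, as soon as one of these four readings has absolute value at least $1$. The epoch also ends if the game does.

Lanes 5 and 6 perform one of two tasks, chosen by an independent coin at the start of the epoch.

* **Trading** (probability $1-\alpha$). Draw $j\in\{1,2\}$, $\sigma\in\{\pm1\}$ and $i\in\{5,6\}$ uniformly. Lane $i$ holds $\sigma u_j$. In each of its rounds $t$, the other lane plays $\sigma u_j$ with probability $\frac12-\frac18Y^i_{t-1}$, and $-\sigma u_j$ otherwise. The epoch returns $(0,0)$.

* **Estimating** (probability $\alpha$). Draw $\lambda$ uniformly from $[0,2]$ and $u$ uniformly from the sphere, and let $U=\lambda\theta+\rho u$. Lane 5 holds $hU$ and lane 6 holds $U$. If either reading exceeds $4/r$, that lane is *withdrawn*: its reading is frozen and it holds $0$ from then on. Using the final readings, set
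$$\widehat\psi=\mathrm{clip}_{[-3/r,\,3/r]}(Y^5/h),\qquad\widehat\phi=\mathrm{clip}_{[0,4]}(Y^6-\widehat\psi).$$
The epoch returns $\big(\frac d{\alpha\rho}\widehat\psi u,\ \frac d{\alpha\rho}\widehat\phi u\big)$.

The returned vectors have norm at most $\kappa^{-24}$. Since $H$ is convex, $p$ remains log-concave. Every $z$ that is played satisfies $\|w+z\|\le4$, so all actions lie in the interior of $\mathcal K$ by Lemma 1(a). The trading probabilities lie in $[0,1]$ by (4) and (5) below.

The end of an epoch does not depend on $\theta$ or on anything done in lanes 5 and 6. The analysis uses this independence repeatedly.

## 5 Regret guarantees

### 5.1 Main results

In the following statements, $c$ and $C$ are positive universal constants.

**Theorem 1** (Logarithmic regret). *For all $d\ge1$, $k\ge6$ and $T\ge2$, and every fixed sequence of convex functions $f_s\colon\mathcal K\to[0,1]$,*
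$$\mathrm{Reg}_T(\mathrm{LaneBCO})\le C\,d^{157}\log T .$$

The exponent comes from taking every parameter to be a power of $\kappa$, and we have not optimized it. The dependence on $T$ is optimal.

**Theorem 2** (Matching lower bound). *For every $\mathcal K$, every $k\geq0$, every $T\ge9(k+1)$ and every algorithm $\mathcal A$, some fixed sequence of convex functions $f_s\colon\mathcal K\to[0,1]$ gives*
$$\mathrm{Reg}_T(\mathcal A)\ge\frac c{k+1}\log\frac T{k+1}.$$

LaneBCO keeps its random choices for a whole epoch, so it needs an oblivious adversary. In contrast with the full-information setting, every algorithm with logarithmic regret needs one.

**Theorem 3** (Adaptive adversaries). *For every $\mathcal K$, every $k\ge0$, every $T\ge C(k+1)^2$ and every algorithm $\mathcal A$, an adaptive adversary using affine functions $f_s\colon\mathcal K\to[0,1]$ can force*
$$\mathrm{Reg}_T(\mathcal A)\ge\frac{c\,T^{1/4}}{k+1}.$$

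### 5.2 Upper bound analysis

We first study one epoch, then one update of $p$. Lemmas 2 to 7 are proved in Appendix 7.2.

For a given epoch, condition on the history before its phase and on the clock variables of the earlier epochs of that phase. This fixes the starting round of the epoch. The vector $\theta$ remains uniform and independent of the epoch's own randomness. Lemmas 3 to 6 are stated under this conditioning.

Number the rounds of the epoch $1,\dots,\tau$. For every $t$ up to the end of the game, define
$$G_t(z)=\frac1{\omega B}\sum_{s=1}^t\bar f_s(\mu+Az),\qquad F_t(z)=G_t(w+z)-G_t(w),$$
$$g_t=\nabla G_t(w),\qquad D_t(z)=F_t(z)-\langle g_t,z\rangle .$$
The gradients exist almost surely. The function $D_t$ is convex, nonnegative and zero at the origin, and it is nondecreasing in $t$. We measure the learner's loss relative to the center by
$$\mathrm{Cost}=\frac1B\sum_{t=1}^\tau\big(\bar f_t(y_t)-\bar f_t(\mu+Aw)\big).$$

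If a lane has held $z$ through round $t$, Lemma 2 shows that
$$\text{its reading and its share of Cost so far are both within }\beta\text{ of }F_t(z).\tag{4}$$
A reading changes by at most $\beta$ per round. Hence
$$|F_t(\pm u_j)|\le1+2\beta\le2\qquad(t\le\tau,\ j=1,2).\tag{5}$$

Although the clock watches only two directions, it controls gradients in all directions.

**Lemma 3** (Gradients before the clock rings). *For $b\in[r,1]$, let $L_t(b)$ be the largest norm of a subgradient of $G_t$ at a point of norm at most $b$. For all $\Lambda>0$,*
$$\mathbb P\Big(\max_{t\le\tau}L_t(b)>\Lambda\Big)\le d\Big(4b+\frac2\Lambda\Big)^2,\qquad\mathbb P(\|g_\tau\|>\Lambda)\le\frac{4d}{\Lambda^2}.$$
*In particular, $\mathbb E\|g_\tau\|\le4\sqrt d$.*

The function $D_\tau$ can be huge at points that the clock did not visit, so we truncate it. Set
$$\phi=\min(D_\tau,4),\qquad W_t=\mathbb E_u\min(D_t(u),4),\qquad a=\frac d\rho\,\mathbb E_{\lambda,u}[\phi(\lambda\theta+\rho u)u].$$
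The next lemma says that an epoch in which the clock rings is profitable unless the curvature $W_\tau$ is substantial.

**Lemma 4** (Profit or curvature).
$$\mathbb E\,\mathrm{Cost}\le\tfrac1{64}-\tfrac1{16}\mathbb P(\text{the clock rings})+2^{14}\,\mathbb EW_\tau+\mathcal O(\kappa).$$

Although $\phi$ is not convex, its smoothed gradient $a$ still gives a global lower bound on $D_\tau$. It also detects curvature.

**Lemma 5** (A minorant from truncated values). *For every $z$ in the domain of $D_\tau$, we have $\langle a,z\rangle\le D_\tau(z)+12d/\rho$. Moreover,*
$$\mathbb EW_\tau\le2\,\mathbb E\langle a,\theta\rangle+\mathcal O(\kappa).$$

**Lemma 6** (Bias of the estimates). *Let $\mathcal C$ be the $\sigma$-field generated by $\theta$ and the clock variables of the phase. The output $(\widehat g_l,\widehat a_l)$ of the epoch satisfies*
$$\mathbb E\big\|\mathbb E[\widehat g_l\mid\mathcal C]-g_\tau\big\|+\mathbb E\big\|\mathbb E[\widehat a_l\mid\mathcal C]-a\big\|=\mathcal O(\kappa^6).$$

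The effect of an estimation error grows with the distance to the comparator, which is unbounded in local coordinates. The exponent $1-\kappa\eta$ in the update produces a negative term with the same growth.

**Lemma 7** (One update). *Let $p'$ be the updated density and $\nu$ any bounded probability density on $\mathcal K$. With $z=A^{-1}(x-\mu)$,*
$$\frac{\mathrm{KL}(\nu\|p')-\mathrm{KL}(\nu\|p)}\eta\le\mathbb E_\nu H-\frac{c_1}\kappa\|\widehat a\|-\frac{c_1\kappa^5}2\,\mathbb E_\nu\|z\|+\mathcal O(c_0).$$

*Proof of Theorem 1.* Consider one phase and condition on the history before it. We now use the subscript $l$ for the quantities at the end of its $l$-th epoch. Let $g^\circ=\frac1n\sum_lg_l$ and $a^\circ=\frac1n\sum_la_l$. Given $\mathcal C$, the outputs of the epochs are independent and have norm at most $\kappa^{-24}$. Lemma 6 therefore gives
$$\mathbb E\|\widehat g-g^\circ\|+\mathbb E\|\widehat a-a^\circ\|\le\mathcal O(\kappa^6)+2\kappa^{-24}/\sqrt n=\mathcal O(\kappa^6).\tag{6}$$

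Fix $x=\mu+Az\in\mathcal K$, and let $R(x)$ be the regret of the phase against $x$. By definition,
$$\frac{R(x)}{nB}=\frac1n\sum_l\Big(\mathrm{Cost}_l-\omega\langle g_l,z-w_l\rangle-\omega D_l(z-w_l)\Big).$$
Since $\|a_l\|\le4d/\rho$, Lemma 5 gives $\langle a_l,z\rangle\le D_l(z-w_l)+16d/\rho$. Using $D_l\ge0$, $\xi\le1$ and $\xi d/\rho=c_0$, we obtain
$$\frac1n\sum_lD_l(z-w_l)\ge\xi\langle a^\circ,z\rangle_+-16c_0 .$$
Lemma 3 gives $\mathbb E|\langle g_l,w_l\rangle|\le4r\sqrt d$.

Call the phase *full* if the clock rings $n$ times in it. Lemmas 4 and 5 give
$$\mathbb E\,\frac1n\sum_l\mathrm{Cost}_l\le\tfrac1{64}-\tfrac1{16}\mathbb P(\text{full})+2^{15}\,\mathbb E\|a^\circ\|+\mathcal O(\kappa).$$
Combining these bounds with (6),
$$\frac{\mathbb ER(x)}{nB}\le\tfrac1{64}-\tfrac1{16}\mathbb P(\text{full})-\mathbb EH(x)+2^{15}\,\mathbb E\|\widehat a\|+\mathcal O(\kappa^6)\|z\|+\mathcal O(c_0).$$

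Average over $x\sim\nu$ and add the inequality of Lemma 7. The terms in $H$ cancel. If $c_0$ is small enough, the terms in $\|\widehat a\|$ and in $\|z\|$ have nonpositive totals, and the $\mathcal O(c_0)$ terms sum to at most $\frac1{64}$. Thus
$$\frac{\mathbb E\,\mathbb E_\nu R}{nB}+\frac{\mathbb E\,\mathrm{KL}(\nu\|p')-\mathrm{KL}(\nu\|p)}\eta\le\tfrac1{32}-\tfrac1{16}\mathbb P(\text{full}).\tag{7}$$

Every phase except possibly the last is full. Summed over all phases, the right side of (7) therefore has expectation at most $\frac1{16}$. The divergences telescope and are nonnegative.

Given $x^*\in\mathcal K$, take $\nu$ uniform on $(1-\frac1T)x^*+\frac1T\mathcal K$. Its divergence from the initial density is $d\log T$, and convexity gives $\mathbb E_\nu\sum_t\bar f_t\le\sum_t\bar f_t(x^*)+1$. Hence
$$\mathrm{Reg}_T\le1+nB\Big(\frac{d\log T}\eta+\frac1{16}\Big)=\mathcal O(\kappa^{-157}\log T).\qquad\square$$

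### 5.3 Lower bound analysis

Both lower bounds hide information in additive offsets, which do not affect the regret. They rely on an explicit inverse of the trailing average. For a sequence $\zeta$ that vanishes before some round, define
$$S_t=\zeta_t+\zeta_{t-m}+\zeta_{t-2m}+\cdots,\qquad\check\zeta_t=m(S_t-S_{t-1}).\tag{8}$$
The trailing average of $\check\zeta$ is $S_t-S_{t-m}=\zeta_t$. The adversary can therefore add any sequence $\zeta$ to the observations, as long as $\check\zeta$ stays bounded.

An oblivious adversary uses this to add just enough Gaussian noise to hide one bit of the minimizer at each of about $\log T$ scales. An adaptive adversary can also cancel the traces that past actions leave in the observations. The proofs are in Appendix 7.3.

## 6 Conclusion

A trailing average of length at least seven reduces the minimax regret of BCO from order $\sqrt T$ to order $\log T$. The reason is that all residue classes of time accumulate the same loss function up to a bounded error. This gives a one-point learner both accurate comparisons and a source of profit.

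Our construction uses seven lanes, and we do not know the rate for shorter windows. The right dependence on $d$ and $k$, and the exact exponent against adaptive adversaries, also remain open.

## 7 Appendix

### 7.1 Properties of log-concave densities

*Proof of Lemma 1.* (a) The variable $Y=\langle e,Z\rangle$ is log-concave with mean $0$ and variance $1$. Such variables satisfy $\mathbb P(|Y|>t)\le\exp(1-t)$ [Lovász and Vempala, 2007]. This gives the exponential moment and $\mathbb EY^4=\mathcal O(1)$. Hölder's inequality $1\le(\mathbb E|Y|)^{2/3}(\mathbb EY^4)^{1/3}$ then bounds $\mathbb EY_+=\frac12\mathbb E|Y|$ from below. The support function of $\Sigma^{-1/2}(\mathcal K-\mu)$ is thus at least $c_1$ in every direction, so this set contains the ball of radius $c_1$.

(b) Translate so that $V(0)=0$. Then $V((1-\gamma)x)\le(1-\gamma)V(x)$, and a change of variables gives
$$\int_{\mathcal K}\exp(-(1-\gamma)V)\le(1-\gamma)^{-d}\int_{\mathcal K}\exp(-V).$$

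(c) The point $(X+x)/2$ has density $2^dp(2y-x)$ at $y$. Where this is positive, convexity gives $V(2y-x)\ge2V(y)-V(x)\ge V(y)-V(x)$. So the density is at most $2^d\exp(V(x))\,p(y)$. Write $\Sigma^{-1/2}(x-\mu)=z=\|z\|e$ with $e$ a unit vector. By Jensen's inequality and (a),
$$\exp(c_1\|z\|/2)\le\mathbb E\exp\big(c_1\langle e,(Z+z)/2\rangle\big)\le2^{d+1}\exp(V(x)).\qquad\square$$

### 7.2 Proofs for the upper bound analysis

*Proof of Lemma 2.* For an interval $J$ of integers, let $\varepsilon(J)=|J\cap\mathcal L|-|J|/\omega$. This vanishes when $|J|=m$.

For $J=\{0,\dots,j-1\}$ with $j\le m$, the count $|J\cap\mathcal L|$ is within $1$ of $\min(q,j/7)$, and
$$0\le\min(q,j/7)-j/\omega\le q(m-7q)/m\le1 .$$
Hence $|\varepsilon(J)|\le2$ for these intervals. By periodicity, $|\varepsilon(J)|\le4$ for all intervals.

The difference to be bounded equals $\frac1m\sum_sf_s(x)\,\varepsilon(I\cap[s,s+k])$. A term can be nonzero only if the window $[s,s+k]$ meets $I$ without being contained in it. There are at most $2k$ such windows. $\square$

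*Proof of Lemma 3.* Condition on $w$. Let $t$ be the first round with $L_t(b)>\Lambda$. If there is none, there is nothing to prove. Choose a subgradient $g$ of $G_t$, of norm $L_t(b)$, at a point $y$ with $\|y\|\le b$. These objects do not depend on $u_1,u_2$. Since $G_t$ is $\|g\|$-Lipschitz on the ball of radius $b$,
$$F_t(\pm u_j)\ge G_t(y)-G_t(w)+\langle g,w\pm u_j-y\rangle\ge\pm\langle g,u_j\rangle-4b\|g\| .$$
If $\tau\ge t$, then (5) forces $|\langle g/\|g\|,u_j\rangle|\le4b+2/\Lambda$ for both $j$. The first claim follows from (2) and the independence of $u_1,u_2$.

For the second claim, argue in the same way at the first $t$ with $\|g_t\|>\Lambda$, using $F_t(\pm u_j)\ge\pm\langle g_t,u_j\rangle$. Integrating the tail bounds the mean. $\square$

*Proof of Lemma 4.* Condition on the clock variables, which fixes $\tau$. Let
$$M_j=\tfrac12\big(F_\tau(u_j)+F_\tau(-u_j)\big)\in[0,2],\qquad\Delta_j=\tfrac12\big(F_\tau(u_j)-F_\tau(-u_j)\big)\in[-2,2].$$
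Lane 0 and the idle rounds cost nothing. By (4), the clock lanes cost at most $2M_1+2M_2+4\beta$.

*Trading epochs.* Fix $j$, and write $\ell_t(z)=\bar f_t(\mu+A(w+z))/B$. For $i\in\{5,6\}$, let $P^i_t$ be the sum of $\frac12(\ell_s(u_j)-\ell_s(-u_j))$ over the rounds $s\le t$ of lane $i$ in the epoch. Playing $\varsigma u_j$, with $\varsigma=\pm1$, in round $t$ of lane $i$ costs
$$\tfrac12\big(\ell_t(u_j)+\ell_t(-u_j)\big)-\ell_t(0)+\varsigma\,(P^i_t-P^i_{t-1}).$$
By Lemma 2, the terms without $\varsigma$ total at most $2M_j+2\beta$ over the two lanes.

Suppose that lane $i$ is the one holding $\sigma u_j$. Its sign has mean zero. Its reading has the form $Y_t^i=\sigma P^i_t+N_t$, where $N_t$ does not depend on $\sigma$. The sign played by the other lane in round $t$ therefore has mean
$$-\tfrac14\,\mathbb E[\sigma Y^i_{t-1}]=-\tfrac14P^i_{t-1}.$$
Now average over $i$ and apply (3). The terms with $\varsigma$ have expected total $-\frac18P^5_\tau P^6_\tau$, which is $-\frac18\Delta_j^2+\mathcal O(\beta)$ by Lemma 2.

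Averaging over $j$ and adding the clock lanes, a trading epoch has expected cost at most
$$\sum_{j=1,2}\big(3M_j-\tfrac1{16}\Delta_j^2\big)+\mathcal O(\beta).$$
If the clock rings, then some $j$ has $M_j+|\Delta_j|\ge1-\beta$. For this $j$,
$$\Delta_j^2\ge2|\Delta_j|-1\ge1-2M_j-2\beta .$$

*Estimating epochs.* By (4) and the withdrawal rule, such an epoch costs at most $\mathcal O(1/r)$. Since $\alpha/r=\kappa$, the two cases together give
$$\mathbb E\,\mathrm{Cost}\le4\,\mathbb E(M_1+M_2)-\tfrac1{16}\mathbb P(\text{the clock rings})+\mathcal O(\kappa).$$

*Decoupling $\tau$ from $u_j$.* We have $2M_j=D_\tau(u_j)+D_\tau(-u_j)$, so $D_\tau(\pm u_j)\le4$. Let $\epsilon=2^{-9}$, and let $t^*\ge0$ be the last round with $W_{t^*}\le\epsilon$. This round depends only on $w$. By monotonicity in $t$,
$$D_\tau(\pm u_j)\le\min(D_{t^*}(\pm u_j),4)+4\cdot\mathbf 1\{W_\tau>\epsilon\}.$$
Hence $\mathbb EM_j\le\epsilon+4\,\mathbb EW_\tau/\epsilon$, which proves the lemma. $\square$

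*Proof of Lemma 5.* By (1), $a=\mathbb E_{\lambda,v}\nabla\phi(X)$, where $X=\lambda\theta+\rho v$. Almost everywhere, $\nabla\phi=\mathbf 1\{D_\tau<4\}\nabla D_\tau$. Since $D_\tau$ is convex and nonnegative,
$$\langle\nabla\phi(X),z-X\rangle\le D_\tau(z).$$
The vector field $x\mapsto\phi(x)x$ has divergence $\langle\nabla\phi(x),x\rangle+d\phi(x)\ge\langle\nabla\phi(x),x\rangle$. The divergence theorem on the ball of center $\lambda\theta$ and radius $\rho$ gives
$$\mathbb E_v\langle\nabla\phi(X),X\rangle\le\frac d\rho\,\mathbb E_u[\phi(U)\langle U,u\rangle]\le\frac{12d}\rho .$$
Adding the two bounds proves the first claim.

For the second claim, integrate the derivative along the segment from $0$ to $2\theta$:
$$2\langle a,\theta\rangle=\mathbb E_v\phi(2\theta+\rho v)-\mathbb E_v\phi(\rho v).$$
The function $\phi$ is independent of $\theta$ and nondecreasing along rays from the origin. The vector $2\theta+\rho v$ is rotation invariant and has norm at least $1$. So the first term has expectation at least $\mathbb EW_\tau$.

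By Lemma 3, $L_\tau(2\rho)\le1/\kappa$ except with probability $d(8\kappa^2+2\kappa)^2=\mathcal O(\kappa)$. When this bound holds, $\phi(\rho v)\le2\rho/\kappa=2\kappa$. So the second term has expectation $\mathcal O(\kappa)$. $\square$

*Proof of Lemma 6.* We have $g_\tau=\frac d\rho\mathbb E_{\lambda,u}[\langle g_\tau,U\rangle u]$ and $d/\rho\le\kappa^{-3}$. It therefore suffices to show that, in an estimating epoch,
$$\mathbb E|\widehat\psi-\langle g_\tau,U\rangle|+\mathbb E|\widehat\phi-\phi(U)|=\mathcal O(\kappa^9).\tag{9}$$

Let $\mathcal G$ be the event that $L_t(2r)\le1/r$ for all $t\le\tau$. By Lemma 3, $\mathbb P(\mathcal G^c)\le100dr^2$ and
$$\mathbb E\big[\|g_\tau\|\mathbf 1_{\mathcal G^c}\big]\le\frac{\mathbb P(\mathcal G^c)}r+\int_{1/r}^\infty\frac{4d}{\Lambda^2}\,\mathrm d\Lambda\le104dr .$$
Since $|\widehat\psi|\le3/r$, $\|U\|\le3$ and $\widehat\phi,\phi\in[0,4]$, the event $\mathcal G^c$ contributes $\mathcal O(dr)=\mathcal O(\kappa^9)$ to (9).

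On $\mathcal G$, lane 5 is never withdrawn, and $|\langle g_t,U\rangle|\le3/r$ for all $t\le\tau$. By (4),
$$|\widehat\psi-\langle g_\tau,U\rangle|\le\big(D_\tau(hU)+\beta\big)/h .$$
Let $t^*\ge0$ be the last round such that $L_t(2r)\le1/r$ for all $t\le t^*$. This round is deterministic, and $\tau\le t^*$ on $\mathcal G$. Monotonicity and convexity give
$$\mathbf 1_{\mathcal G}D_\tau(hU)\le D_{t^*}(hU)\le\langle\nabla G_{t^*}(w+hU)-\nabla G_{t^*}(w),hU\rangle .$$
The vector $U$ is independent of $w$. Given $U$, the laws of $w+hU$ and $w$ are within total variation distance $3dh/r$, because their supports share a ball of radius $r-3h$. The gradients involved have norm at most $1/r$. So the right side has expectation at most $18dh^2/r^2$, and
$$\mathbb E\big[\mathbf 1_{\mathcal G}|\widehat\psi-\langle g_\tau,U\rangle|\big]\le18dh/r^2+\beta/h=\mathcal O(\kappa^9).$$

It remains to treat $\widehat\phi$ on $\mathcal G$. If lane 6 is not withdrawn, then $|\widehat\phi-\phi(U)|\le\beta+|\widehat\psi-\langle g_\tau,U\rangle|$. If it is withdrawn in round $t$, then $\widehat\phi=4$ and
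$$D_\tau(U)\ge D_t(U)\ge4/r-\beta-3/r\ge4,$$
so the error is zero. This proves (9). $\square$

*Proof of Lemma 7.* Write $p\propto\exp(-V)$ with $\min V=0$. Then
$$\mathrm{KL}(\nu\|p')-\mathrm{KL}(\nu\|p)=\eta\,\mathbb E_\nu[H-\kappa V]+\log\mathbb E_p\exp(\kappa\eta V-\eta H).$$
Since $\Sigma^{-1/2}(x-\mu)=\delta z$, Lemma 1(c) gives $\kappa V\ge\frac{c_1}2\kappa^5\|z\|-\mathcal O(c_0)$.

By the Cauchy–Schwarz inequality, the logarithm is at most
$$\tfrac12\log\mathbb E_p\exp(2\kappa\eta V)+\tfrac12\log\mathbb E_p\exp(-2\eta H).$$
By Lemma 1(b), the first term is $\mathcal O(d\kappa\eta)=\mathcal O(c_0\eta)$.

For the second term, recall that $\|\widehat g\|,\|\widehat a\|\le\kappa^{-24}$. Thus $2\eta|H|\le28\kappa^{29}(|\langle e,Z\rangle|+|\langle e',Z\rangle|)$ for two unit vectors $e,e'$. The inequality $\exp(x)\le1+x+x^2\exp|x|$ and Lemma 1(a) bound the second term by
$$-\eta\,\mathbb E_pH+\mathcal O(\kappa^{58})=-\eta\,\mathbb E_pH+\mathcal O(\kappa\eta).$$
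Finally, the linear part of $H$ has mean zero under $p$. Lemma 1(a) therefore gives $\mathbb E_pH\ge c_1\xi\|\widehat a\|/\delta=c_1\|\widehat a\|/\kappa$. $\square$

### 7.3 Proofs for the lower bound analysis

By composing with an affine map from $\mathcal K$ onto an interval, we may assume that $d=1$. We use random adversaries, which suffices by averaging. Any $f_s$ not specified below is zero.

*Proof of Theorem 2.* Let $\mathcal K=[0,1]$ and $J=\lfloor\log_3\frac{2T}{3m}\rfloor$. The game begins with stages $j=1,\dots,J$ of lengths $n_j=3^jm$, which fit within $T$ rounds.

Let $\Delta_j=3^{-j}/(32m^2)$ and $I_0=[0,\Delta_0]$. A fair coin selects $I_j$ as the left or right third of $I_{j-1}$. In stage $j$, set
$$f_s(x)=\tfrac14+\tfrac14\operatorname{dist}(x,I_j)+\mathrm{clip}_{[-1/4,\,1/4]}(\check\zeta_s).$$
Here $\zeta$ is a fresh sequence for each stage. It vanishes before the stage, and within the stage it is i.i.d. centered Gaussian with variance $s_j^2=1/(512m^2n_j)$.

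Apply Kolmogorov's inequality to each residue class in (8). The probability that some $|S_t|$ exceeds $1/(8m)$ during the stage is at most $64m^2n_js_j^2=\frac18$. Outside this event no clipping occurs.

Condition on all earlier stages. Without clipping, each observation in stage $j$ is $\zeta_t$ plus a term that differs by at most $\Delta_j/2$ between the two choices of $I_j$. By the chain rule, the divergence between the two laws of the interaction is at most
$$\frac{n_j\Delta_j^2}{8s_j^2}=\frac1{16}.$$
By Pinsker's inequality, their total variation distance is at most $\frac14$. With clipping it is at most $\frac14+\frac28=\frac12$.

Every point of $I_J$ minimizes all the losses, so each round contributes nonnegative regret. In each of the last $n_j-k\ge n_j/2$ rounds of stage $j$, the contribution is $\frac14\operatorname{dist}(y_t,I_j)$. The distances from any point to the two candidates for $I_j$ sum to at least $\Delta_j$. So this contribution has expectation at least $\frac14\cdot\frac12\cdot\frac12\Delta_j$.

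Each stage thus contributes at least $n_j\Delta_j/32=1/(1024m)$. The theorem follows because $J=\Omega(\log(T/m))$. $\square$

*Proof of Theorem 3.* Let $\mathcal K=[-1,1]$ and $N=\lceil C'\sqrt T\rceil$ for a large constant $C'$. The assumption on $T$ ensures that $2m\le N\le T$. Let $\gamma=1/(8mN)$. The game begins with $\lfloor T/N\rfloor$ blocks of $N$ rounds, each with an independent uniform sign $\epsilon$.

Number the rounds of a block $1,\dots,N$, and set
$$f_t(x)=\tfrac12+\zeta_t-\epsilon b_t+\epsilon\gamma\,\mathbf 1\{t\le N-k\}\,x,$$
where the $\zeta_t$ are i.i.d. with density $4\cos^2(2\pi x)$ on $[-\frac14,\frac14]$. The slope of $\bar f_t$ is $\epsilon\gamma\chi_t$, where the numbers $\chi_t\in[0,1]$ are deterministic and sum to $N-k\ge N/2$. No slope carries over into the next block.

To define $b_t$, let $s_t=\gamma\chi_ty_t$ within the block and $s_t=0$ before it. Using (8) for the sequence $s$, put $b_t=\check s_t-ms_t$. The term in $y_t$ cancels, so $b_t$ depends only on earlier actions. Also $|b_t|\le m\gamma N=\frac18$, so $f_t$ takes values in $[0,1]$.

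Condition on the earlier blocks. Since $s$ is the trailing average of $\check s$, the observation $\bar f_t(y_t)$ is a fixed term plus the trailing average of the sequence
$$\zeta_t-\epsilon b_t+\epsilon\check s_t=\zeta_t+\epsilon ms_t,\qquad|ms_t|\le\frac1{8N}.$$
We may give the learner this sequence itself. The square root of the noise density is Lipschitz and compactly supported. Hence, given any history, the laws of the next term under $\epsilon=\pm1$ have Hellinger affinity $1-\mathcal O(N^{-2})$. Over the whole block the affinity is $1-\mathcal O(1/N)$, so the total variation distance is $\mathcal O(N^{-1/2})$. It follows that $|\mathbb E[\epsilon y_t]|=\mathcal O(N^{-1/2})$ in every round.

Offsets cancel in the regret, so only the linear parts matter. The learner's expected linear loss is at least $-\mathcal O(\gamma T/\sqrt N)$. By Khintchine's inequality, that of the better endpoint is at most
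$$-\frac{\gamma N}2\sqrt{\lfloor T/N\rfloor/2}\le-\frac\gamma4\sqrt{NT}.$$
For $C'$ large enough, the regret is therefore at least
$$\frac\gamma8\sqrt{NT}=\frac{\sqrt{T/N}}{64m}=\Omega\big(T^{1/4}/m\big).\qquad\square$$
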